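# CLASSIFIER-FREE GUIDANCE WITH THE NOISE HELD FIXED: A SHORT PROOF OF THE TERMINAL LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The output density of classifier-free guidance (CFG) is a tilted data density multiplied by a path correction. Anonymous (2026) establishes this for a family of samplers joining DDPM to DDIM, identifies the correction at both ends of the family, and proves a zero-noise limit. We give a simpler proof of the whole theorem. Once the noise path is fixed, every sampler in the family is an ordinary differential equation, so its law follows from a change of variables. Itô's formula splits the resulting weight into the stated correction and a Girsanov factor, and the calculation is the same with or without noise. We use no equation for the sampler's density, no Feynman–Kac theorem, no time-reversal theorem, and no moment estimate. As a consequence, the density formula holds without the original hypotheses of classical solvability, uniqueness, and integrability.

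## 1 INTRODUCTION

A diffusion model produces samples by following a score field from noise to data, either stochastically, as in DDPM, or deterministically, as in DDIM (Ho et al., 2020; Song et al., 2021). Classifier-free guidance replaces this field with the score of a tilted density (Ho & Salimans, 2022). In general the sampler does not output the tilted density, and the discrepancy depends on how much noise it injects (Bradley & Nakkiran, 2025).

Anonymous (2026), called *the source* below, computes the discrepancy exactly. Its main result, Theorem 7, covers every noise level and every smooth time–evidence potential. The proof derives a parabolic equation for the correction and then represents its solution probabilistically. Regularity and integrability must therefore be assumed of the unknown density. This raises a question:

*Can the terminal law be read directly from the sampler's trajectories, by one calculation for all noise levels?*

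Related analyses of guidance also work with density equations. Skreta et al. (2025) derive the equation satisfied by a geometric average of two diffusion marginals, and Mattar & Freedman (2026) treat general functions of several marginals. Jiang & Ma (2026) obtain the deterministic terminal law by characteristics. Luo et al. (2026) represent stochastic CFG densities through density-ratio equations under a uniform-integrability assumption.

The closest methods come from likelihood computation and statistical physics. Huang et al. (2021) derive the density of a diffusion from the Feynman–Kac formula, remark that it is an average of flow densities over noise paths, and apply Girsanov's theorem to obtain a variational bound. The flow viewpoint is classical (Kunita, 1990). For positive noise, the path identity we prove is the controlled Crooks identity of Vargas et al. (2024), which builds on Crooks (1999) and Vaikuntanathan & Jarzynski (2008). Its derivation there divides by the noise variance, and He et al. (2025) treat zero noise separately. We claim neither this identity nor the idea of fixing the noise as new.

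This note makes two contributions. First, it starts from the remark of Huang et al. and obtains every assertion of the source's theorem from one calculation. Second, it shows that the theorem's global analytic hypotheses can be dropped, because that calculation is local.

## 2 BACKGROUND ON GUIDED SAMPLING

### 2.1 Sampling dynamics and the tilted density

Generation time $t\in[0,T]$ runs from noise to data, and all coefficients are indexed by it. The noising process on $\mathbb R^d$ has drift $f_t(x)$ and a state-independent Borel diffusion matrix $\sigma_t$. The matrix $M_t=\frac12\sigma_t\sigma_t^\top$ is continuous and positive definite. The drift and its spatial derivative are continuous; Appendix D.2 allows locally Lipschitz drifts. Write $\|z\|_M^2=z^\top Mz$.

The unconditional and conditional densities $p,p^c$ are positive and $C^{1,2}$ on $[0,T]\times\mathbb R^d$. They solve the same noising equation,

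$$
\mathcal Ap=\mathcal Ap^c=0,\qquad \mathcal Au:=\partial_tu-\operatorname{div}(fu)+M:\nabla^2u. \tag{1}
$$

Let $K=\log(p^c/p)$, $r=K_T$, and $E=\|\nabla K\|_M^2$. For a $C^{1,2}$ potential $\phi(t,z)$, define

$$
q=p\,e^{\phi(t,K)},\qquad U=\log q,\qquad R=\phi_t+(\phi_{zz}+\phi_z^2-\phi_z)E, \tag{2}
$$

with the derivatives of $\phi$ taken at $(t,K_t(x))$. The tilt $q_t$ need not be integrable. Fixed-scale CFG is the case $\phi=wz$, for which $R=w(w-1)E$.

For $\eta\in[0,1]$, set

$$
\beta=-f+(1+\eta^2)M\nabla U,\qquad D=f-(1-\eta^2)M\nabla U. \tag{3}
$$

The guided sampler $X$ and the auxiliary process $Y$ are

$$
\begin{aligned}
dX_t&=\beta_t(X_t)\,dt+\eta\sigma_t\,dW_t, & X_0&\sim\nu,\\
dY_s&=D_{T-s}(Y_s)\,ds+\eta\sigma_{T-s}\,dB_s, & Y_0&=y.
\end{aligned} \tag{4}
$$

Since $\nabla U=\nabla\log p+\phi_z\nabla K$, these are equations (5) and (C.4) of the source.

Let $P$ be the law of the unconditional reverse SDE, that is, of $X$ with $\eta=1$, $\phi=0$, and $\nu=p_0$. As in the source, this process and the guided sampler are assumed not to explode. In every other case, an exploding path contributes zero to an expectation. A bar denotes a reversed path: $\bar Y_t=Y_{T-t}$.

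### 2.2 Standard tools

Besides Itô's formula and elementary measure theory, we use two textbook results.

**(T1) Forced ordinary differential equations.** Let $a^\eta(t,x)$ and its $x$-derivative be continuous in $(\eta,t,x)$, and let $\xi$ be a continuous path with $\xi_0=0$. The equation

$$
z_t=z+\int_0^ta^\eta(\tau,z_\tau)\,d\tau+\eta\xi_t
$$

has a unique solution up to explosion. The set of $(\eta,z)$ for which it exists on $[0,T]$ is open, and on that set the solution is continuous in $(\eta,z)$ for the uniform norm. If $\nabla a^\eta$ is bounded, then $z\mapsto z_T$ is a $C^1$ diffeomorphism of $\mathbb R^d$ with Jacobian determinant $\exp\int_0^T\operatorname{div}a^\eta(t,z_t)\,dt$. These are the continuous-dependence and Liouville theorems (Hartman, 2002, Chapter V), applied to $z_t-\eta\xi_t$.

**(T2) Girsanov's theorem for bounded integrands.** If $\theta$ is bounded and progressively measurable, then $\exp\{\int_0^T\theta\cdot dB-\frac12\int_0^T|\theta|^2ds\}$ is the density of a probability measure under which $B-\int_0^\cdot\theta\,ds$ is a Brownian motion (Karatzas & Shreve, 1991, Section 3.5).

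By (T1), both equations in (4) are solved one noise path at a time. Their solutions are Markov because the noise has independent increments.

## 3 THE TERMINAL LAW OF THE SAMPLER FAMILY

For any probability density $\nu$, define the boundary factor, path weight, and correction by

$$
C_0=\frac{\nu}{q_0},\qquad
\mathcal W_\eta=C_0(Y_T)\exp\Big\{-\int_0^TR_{T-s}(Y_s)\,ds\Big\},\qquad
\Lambda_\eta(y)=\mathbb E_y\mathcal W_\eta. \tag{5}
$$

Let $x^y$ be the solution of $\dot x_t=(-f_t+M_t\nabla U_t)(x_t)$ on $[0,T]$ that ends at $y$, when it exists.

**Theorem 1** (Terminal law and zero-noise limit). *In the setting of Section 2.1, the following hold.*

*(i) For every $\eta\in[0,1]$, the output $X_T$ has density*

$$
\rho_T^\eta(y)=p_T(y)\,e^{\phi(T,r(y))}\,\Lambda_\eta(y). \tag{6}
$$

*(ii) At $\eta=1$, the law of $\bar Y$ is the conditional law of $P$ given $X_T=y$. Thus, for almost every $y$,*

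$$
\Lambda_1(y)=\mathbb E_P\Big[C_0(X_0)\,e^{-\int_0^TR_t(X_t)\,dt}\,\Big|\,X_T=y\Big]. \tag{7}
$$

*At $\eta=0$, whenever $x^y$ exists, $\bar Y=x^y$ and*

$$
\Lambda_0(y)=C_0(x_0^y)\,e^{-\int_0^TR_t(x_t^y)\,dt}. \tag{8}
$$

*(iii) Suppose that $\nu$ is continuous and $x^y$ exists. Then $\Lambda_\eta(y)\to\Lambda_0(y)$ as $\eta\downarrow0$, provided the weights $\mathcal W_\eta$ are uniformly integrable for small $\eta$. This holds in particular if $C_0$ is bounded and $R$ is bounded below.*

*(iv) Suppose that the marginals of $X$ have a density that is jointly continuous on $(0,T]\times\mathbb R^d$. If $\eta>0$, this density satisfies (6) at every $y$. If $\eta=0$ and $\nu$ is continuous, it satisfies (6) wherever $x^y$ exists.*

**What the statement covers.** Theorem 1 contains the source's Theorem 7. Part (iv) gives the pointwise formula for its classical densities. Part (iii) gives both the bounded and the uniformly integrable forms of its limit, since its Lipschitz hypothesis ensures that $x^y$ exists. With $\phi=wz$, equations (6)–(8) are its Theorem 3 and Corollary 4.

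**What is no longer assumed.** Parts (i) and (ii) ask for no regularity of $\nu$ or of the sampler's density, and for no bound on $C_0$ or $R$. Even the source's Gaussian example has unbounded $R$. Part (iii) needs no global Lipschitz or growth bound. For convergence of the laws themselves, uniform integrability is also unnecessary.

**Corollary 2** (Convergence in total variation). *Suppose that for all small $\eta\ge0$ the sampler does not explode from any starting point. Then $\|\rho_T^\eta-\rho_T^0\|_{L^1}\to0$ as $\eta\downarrow0$, for every initial density $\nu$.*

## 4 FROM A CHANGE OF VARIABLES TO THE TERMINAL LAW

The proof has two ingredients. The first identifies $R$ as the amount by which the tilt fails to solve the noising equation.

**Lemma 3** (Residual of the tilt). *We have $\mathcal Aq=Rq$. Equivalently,*

$$
R=\partial_tU-f\cdot\nabla U-\operatorname{div}f+M:\nabla^2U+\|\nabla U\|_M^2. \tag{9}
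$$

No sampler appears in this identity, which explains why the residual does not depend on $\eta$. The second ingredient uses nothing about guidance.

**Lemma 4** (Reversal identity). *Let $f$ and $\nabla f$ be continuous, and let $U$ be any $C^{1,2}$ function. Define $\beta,D$ by (3), the processes by (4), and $R$ by (9). For every $\eta\in[0,1]$ and every measurable $G\ge0$ on $C([0,T];\mathbb R^d)$,*

$$
\int e^{U_0(x)}\,\mathbb E_x\,G(X)\,dx
=\int e^{U_T(y)}\,\mathbb E_y\Big[G(\bar Y)\,e^{-\int_0^TR_{T-s}(Y_s)\,ds}\Big]dy. \tag{10}
$$

To prove it, we fix the noise and label each trajectory by its endpoint instead of its starting point. Read backward, the trajectory has drift $-\beta$. Its weight contains a Girsanov factor that adds $2\eta^2M\nabla U$ to this drift, which gives $D$. At $\eta=0$ the factor equals one.

Parts (i) and (ii) of Theorem 1 follow by substitution in (10). Appendices A–C contain the full proofs.

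## 5 COMPARISON WITH EARLIER PROOFS

The source uses a different argument for each row below. Equation labels in the middle column are its own.

| Assertion | Source | This note |
|---|---|---|
| Density formula | Evidence equations (A.8)–(A.9), an equation for $\rho/p$ (C.7), a second change of unknown (C.8)–(C.9), and Feynman–Kac with uniqueness | Lemmas 3 and 4 |
| Conditional law at $\eta=1$ | Time reversal of the generator (C.10) | Lemma 4 with $\phi=0$ |
| Stochastic law for nonsmooth $\nu$ | A separate path-likelihood argument (C.1)–(C.2), assuming a true martingale | Already included |
| Zero-noise limit | Burkholder–Davis–Gundy and Gronwall estimates (C.11) | Continuity of an ODE in a parameter |

The Feynman–Kac step is itself short if a bounded classical solution is granted. The saving here is that the density equations leading to it disappear, together with the separate arguments in the other three rows. The divergence term that the source calls $H$, which it introduces and later cancels, never arises.

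One could instead combine Lemma 3 with the argument of Vargas et al. (2024). That route compares a forward and a backward diffusion with a common reference measure, and uses backward Itô integrals and a conversion formula. It also needs another proof at $\eta=0$. Appendix B uses one change of measure with a bounded integrand, no backward Itô calculus, and no division by $\eta$.

## 6 CONCLUSION AND LIMITATIONS

The stochastic and deterministic terminal laws of CFG are the same change-of-variables formula, averaged over the noise. The argument relies on state-independent noise, exact scores, and positive $C^{1,2}$ population densities up to time $T$, as does the source. It gives no convergence rate. The source's inverse-control identity already has a very short proof; Appendix D.1 records it for completeness and claims no improvement.

## REFERENCES

Brian D. O. Anderson. Reverse-time diffusion equation models. *Stochastic Processes and their Applications*, 12(3):313–326, 1982.

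Anonymous. Classifier-free guidance from DDPM to DDIM: Inverse optimal control and terminal laws. Under review for ICLR 2027, 2026.

Arwen Bradley and Preetum Nakkiran. Classifier-free guidance is a predictor-corrector. *Transactions on Machine Learning Research*, 2025.

Gavin E. Crooks. Entropy production fluctuation theorem and the nonequilibrium work relation for free energy differences. *Physical Review E*, 60:2721–2726, 1999.

Philip Hartman. *Ordinary Differential Equations*. SIAM, second edition, 2002.

Jiajun He, Yuanqi Du, Francisco Vargas, Yuanqing Wang, Carla P. Gomes, José Miguel Hernández-Lobato, and Eric Vanden-Eijnden. FEAT: Free energy estimators with adaptive transport. In *NeurIPS*, 2025. arXiv:2504.11516.

Jonathan Ho and Tim Salimans. Classifier-free diffusion guidance. arXiv:2207.12598, 2022.

Jonathan Ho, Ajay Jain, and Pieter Abbeel. Denoising diffusion probabilistic models. In *NeurIPS*, 2020.

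Chin-Wei Huang, Jae Hyun Lim, and Aaron Courville. A variational perspective on diffusion-based generative models and score matching. In *NeurIPS*, 2021. arXiv:2106.02808.

Enze Jiang and Zheng Ma. Analytic distribution of classifier-free guidance for schedule design. arXiv:2607.19725, 2026.

Ioannis Karatzas and Steven E. Shreve. *Brownian Motion and Stochastic Calculus*. Springer, second edition, 1991.

Hiroshi Kunita. *Stochastic Flows and Stochastic Differential Equations*. Cambridge University Press, 1990.

Pengyu Luo, Yisha Yao, and Bolun Li. Guidance-induced activation of score estimation errors in diffusion models. arXiv:2611.28451, 2026.

Wael Mattar and Daniel Freedman. Composing and steering diffusion models with generalized Feynman–Kac correctors. arXiv:2610.40383, 2026.

Marta Skreta, Tara Akhound-Sadegh, Viktor Ohanesian, Roberto Bondesan, Alán Aspuru-Guzik, Arnaud Doucet, Rob Brekelmans, Alexander Tong, and Kirill Neklyudov. Feynman–Kac correctors in diffusion: Annealing, guidance, and product of experts. In *ICML*, 2025. arXiv:2503.02819.

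Jiaming Song, Chenlin Meng, and Stefano Ermon. Denoising diffusion implicit models. In *ICLR*, 2021.

Suriyanarayanan Vaikuntanathan and Christopher Jarzynski. Escorted free energy simulations: Improving convergence by reducing dissipation. *Physical Review Letters*, 100:190601, 2008.

Francisco Vargas, Shreyas Padhy, Denis Blessing, and Nikolas Nüsken. Transport meets variational inference: Controlled Monte Carlo diffusions. In *ICLR*, 2024. arXiv:2307.01050.

## A THE RESIDUAL OF THE TILT

*Proof of Lemma 3.* Let $L=(-f+2M\nabla\log p)\cdot\nabla+M:\nabla^2$. Since $\mathcal Ap=0$, the product rule gives $\mathcal A(pu)=p\,(\partial_t+L)u$ for every $u\in C^{1,2}$. In particular, $h=p^c/p$ satisfies $(\partial_t+L)h=0$.

Write $q=p\,\Psi(t,h)$ with $\Psi(t,h)=e^{\phi(t,\log h)}$. The chain rule gives

$$
\mathcal Aq=p\,\big(\Psi_t+\Psi_{hh}\|\nabla h\|_M^2\big).
$$

Here $\Psi_t=\phi_t\Psi$, $\ h^2\Psi_{hh}=(\phi_{zz}+\phi_z^2-\phi_z)\Psi$, and $\|\nabla h\|_M^2=h^2E$. Hence $\mathcal Aq=Rq$. Expanding $e^{-U}\mathcal Ae^U$ gives (9). □

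## B THE REVERSAL IDENTITY

*Proof of Lemma 4.*

**Localization.** By monotone convergence, we may assume that $G$ vanishes on paths that leave some closed ball. Multiply $f$ and $U$ by a smooth compactly supported function of $x$ that equals one near this ball, and redefine $\beta,D,R$ accordingly. Trajectories that stay in the ball are unchanged, as are their weights, so neither side of (10) changes. We may therefore assume that $f$ and $U$ have compact support.

**Change of variables.** Fix the noise path $\xi_t=\int_0^t\sigma_\tau\,dW_\tau$. By (T1), the map $X_0\mapsto X_T$ is a diffeomorphism with Jacobian determinant $\exp\int_0^T\operatorname{div}\beta_t(X_t)\,dt$. Let $Z_s=X_{T-s}$ be the trajectory that ends at $y$, read backward:

$$
Z_s=y-\int_0^s\beta_{T-\tau}(Z_\tau)\,d\tau+\eta(\xi_{T-s}-\xi_T). \tag{B.1}
$$

Substitute $y=X_T$ for $x=X_0$, and then average over the noise using Tonelli's theorem. The left side of (10) becomes

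$$
\int\mathbb E\Big[G(\bar Z)\exp\Big\{U_0(Z_T)-\int_0^T\operatorname{div}\beta\,ds\Big\}\Big]dy. \tag{B.2}
$$

Here and for the rest of this proof, coefficients are evaluated at $(T-s,Z_s)$.

**Itô's formula.** The process $B_s=W_{T-s}-W_T$ is a Brownian motion. Because $\sigma$ is deterministic, $\xi_{T-s}-\xi_T=\int_0^s\sigma_{T-\tau}\,dB_\tau$. For fixed $y$, equation (B.1) therefore shows that $Z$ is adapted to $B$ and solves $dZ=-\beta\,ds+\eta\sigma\,dB$.

Set $\theta=\eta\sigma^\top\nabla U$. This process is bounded, and $\frac12|\theta|^2=\eta^2\|\nabla U\|_M^2$. Then

$$
\begin{aligned}
dU_{T-s}(Z_s)&=\big(-\partial_tU-\beta\cdot\nabla U+\eta^2M:\nabla^2U\big)\,ds+\theta\cdot dB\\
&=\big(\operatorname{div}\beta-R-\tfrac12|\theta|^2\big)\,ds+\theta\cdot dB.
\end{aligned}
$$

Indeed, by (3) and (9), both brackets equal $-\partial_tU+f\cdot\nabla U-(1+\eta^2)\|\nabla U\|_M^2+\eta^2M:\nabla^2U$. Integrating over $[0,T]$ shows that the exponential in (B.2) is

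$$
e^{U_T(y)}\cdot e^{-\int_0^TR\,ds}\cdot\exp\Big\{\int_0^T\theta\cdot dB-\frac12\int_0^T|\theta|^2ds\Big\}.
$$

**Change of measure.** By (T2), the last factor changes the drift of $Z$ to

$$
-\beta+\eta\sigma\theta=-\beta+2\eta^2M\nabla U=D.
$$

By uniqueness in (T1), $Z$ has the law of $Y$ under the new measure. Thus (B.2) equals the right side of (10). □

## C TERMINAL DENSITIES AND THEIR LIMIT

### C.1 Proof of Theorem 1

**(i) Density.** By Lemma 3, identity (10) holds with the $U$ and $R$ of (2). Apply it to the functional $\omega\mapsto C_0(\omega_0)G(\omega)$. Since $e^{U_0}C_0=\nu$,

$$
\mathbb E\,G(X)=\int q_T(y)\,\mathbb E_y\big[G(\bar Y)\,\mathcal W_\eta\big]\,dy. \tag{C.1}
$$

As $\bar Y_T=y$, taking $G$ to be a function of the endpoint proves (6).

**(ii) Endpoints.** At $\eta=1$ we have $D=f$, so $Y$ does not depend on $\phi$ or $\nu$. With $\phi=0$ and $\nu=p_0$ the weight is one, and (C.1) reads

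$$
\mathbb E_PG(X)=\int p_T(y)\,\mathbb E_yG(\bar Y)\,dy.
$$

Since $\bar Y_T=y$, this identifies the conditional law and proves (7). It also recovers the reversal theorem of Anderson (1982) in this setting. At $\eta=0$ we have $D=-\beta$ and no noise, so $\bar Y=x^y$ and (8) follows.

**(iii) Zero-noise limit.** Use the same Brownian motion for all $\eta$. For each noise path, (T1) shows that $Y$ exists on $[0,T]$ for small $\eta$ and that $\bar Y\to x^y$ uniformly. Since $C_0$ and $R$ are continuous, $\mathcal W_\eta\to\Lambda_0(y)$ almost surely. Uniform integrability gives convergence of the expectations.

**(iv) Equality at every point.** Let $C_t$ be the continuous density at time $t>0$ divided by $q_t$. By (i), $\Lambda_\eta=C_T$ almost everywhere. If $\eta=0$ and $\nu$ is continuous, then (T1) makes $\Lambda_0$ continuous on the open set where $x^y$ exists, so the two functions agree there.

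Let $\eta>0$ and $0<\varepsilon<T$. The law of $Y_\varepsilon$ charges no Lebesgue-null set. To see this, cut off the drift outside an arbitrarily large ball; by (T2), the resulting law is equivalent to a nondegenerate Gaussian. The Markov property at time $\varepsilon$, together with (i) on $[0,T-\varepsilon]$, therefore gives for every $y$

$$
\Lambda_\eta(y)=\mathbb E_y\Big[C_{T-\varepsilon}(Y_\varepsilon)\,e^{-\int_0^\varepsilon R_{T-s}(Y_s)\,ds}\Big]. \tag{C.2}
$$

As $\varepsilon\downarrow0$ the integrand tends to $C_T(y)$, so Fatou's lemma gives $\Lambda_\eta(y)\ge C_T(y)$.

For the reverse inequality, fix $\varepsilon$ and choose $y_k\to y$ with $\Lambda_\eta(y_k)=C_T(y_k)$. For each noise path, the integrand in (C.2) is continuous in $y$ on the open set where $Y$ survives to time $\varepsilon$, and zero elsewhere. It is thus lower semicontinuous, and Fatou's lemma gives $\Lambda_\eta(y)\le\lim_kC_T(y_k)=C_T(y)$. □

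### C.2 Proof of Corollary 2

Suppose first that $\nu$ is continuous. The almost sure convergence in (iii) and Fatou's lemma give $\liminf_{\eta\downarrow0}\rho_T^\eta(y)\ge\rho_T^0(y)$ wherever $x^y$ exists. Elsewhere $\rho_T^0(y)=0$. Both functions are probability densities, so dominated convergence gives

$$
\|\rho_T^\eta-\rho_T^0\|_{L^1}=2\int(\rho_T^0-\rho_T^\eta)_+\,dy\longrightarrow0.
$$

This is Scheffé's argument. The general case follows because continuous densities are dense among densities in $L^1$, and each map $\nu\mapsto\rho_T^\eta$ is an $L^1$ contraction. □

## D COMPLEMENTS

### D.1 The inverse-control identity

This is the source's Theorem 6, with its own completion-of-squares proof. Let $\Gamma=(1+\eta^2)M$, $\ b^\eta=-f+\Gamma\nabla\log p$, and $L^\eta=b^\eta\cdot\nabla+\eta^2M:\nabla^2$. For $F\in C^{1,2}$, put

$$
R_F^\eta=(\partial_t+L^\eta)F+\tfrac12\|\nabla F\|_\Gamma^2.
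$$

Along $dX=(b^\eta+u)\,dt+\eta\sigma\,dW$, Itô's formula gives

$$
dF-\big(R_F^\eta+\tfrac12\|u\|_{\Gamma^{-1}}^2\big)\,dt
=-\tfrac12\|u-\Gamma\nabla F\|_{\Gamma^{-1}}^2\,dt+\eta\nabla F^\top\sigma\,dW.
$$

For an admissible control, the objective terms are integrable and the stochastic integral has mean zero. Hence

$$
F_t(x)-\mathbb E_{t,x}\Big[F_T(X_T)-\int_t^T\big(R_F^\eta+\tfrac12\|u\|_{\Gamma^{-1}}^2\big)\,ds\Big]
=\tfrac12\,\mathbb E_{t,x}\int_t^T\|u-\Gamma\nabla F\|_{\Gamma^{-1}}^2\,ds.
$$

When the feedback $\Gamma\nabla F$ is admissible, it is therefore optimal, with value $F_t(x)$.

For $F=\phi(t,K)$, Appendix A gives $R=(\partial_t+L)F+\|\nabla F\|_M^2$. Also $(L-L^\eta)F=(1-\eta^2)\,p^{-1}\operatorname{div}(pM\nabla F)$. With $H=p^{-1}\operatorname{div}(pM\nabla K)$, it follows that

$$
R_F^\eta=R-(1-\eta^2)\big[\phi_zH+(\phi_{zz}+\tfrac12\phi_z^2)E\big].
$$

The cases $\eta=1$ and $\eta=0$ give the running terms of the source's Theorem 1 and Corollaries 2 and 5.

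### D.2 Locally Lipschitz noising drifts

Suppose that $f$ is only continuous and locally Lipschitz in $x$, uniformly in $t$, and that (1) holds in the sense of distributions. Then

$$
\operatorname{div}f=(\partial_tp+M:\nabla^2p-f\cdot\nabla p)/p
$$

is continuous. Uniqueness and continuous dependence in (T1) still hold, so only the change of variables leading to (B.2) needs justification.

After localization, mollify $\beta$ in space. The mollified fields and their divergences converge uniformly, with a common Lipschitz constant. For fixed noise, the forward and backward trajectories therefore converge uniformly. The change-of-variables identity passes to the limit for bounded continuous $G$ with bounded support. Such functionals determine both measures, so (B.2) holds for every measurable $G\ge0$. The remaining steps are unchanged.
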